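# Little Left to Deny: Recovering a Persistent Private Attribute from a Law-Preserving Transcript

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that keeps the exact distribution of its transcript can still disclose a private fact that persists across rounds, but usually not with certainty. We ask how much uncertainty this constraint protects after $T$ rounds. For almost every law on $m$ messages, the least error of a public decoder is $\exp(-(E_m+o(1))T^m)$, where $E_m=\frac1{(m-1)!}\sum_{k=2}^m\frac1k$. The constant depends neither on the message law nor on the prior of the attribute, and for binary messages the error is $e^{-T^2/2+o(T^2)}$. For attributes that grow with $T$, we determine the constant at every rate below the min-entropy of a message. For uniform attributes at rates between min-entropy and entropy, we determine the error exactly for all large $T$. This also settles, for almost every memoryless source, the low-rate reliability of randomness extraction with a known source law. Unpredictable task states restore an exponential lower bound for causal senders. The main tool is a sharp bound on small values of integer polynomials whose degree and logarithmic height grow together. It also gives the optimal asymptotic constant in the theorems of Nesterenko and Mikhailov on the transcendence type of almost all real points.

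## 1. Introduction

Exact conformance to a message law forces a leaking agent to make occasional mistakes. Suppose that a local assistant knows whether its user has a certain diagnosis and talks to a remote agent for many rounds. A passive monitor knows the distribution of the whole transcript and requires it to equal the authorised one. Pandey, Duttagupta, Zou and Bhati [1] show that a public decoder can then recover the attribute perfectly only if the messages split into classes whose masses equal the attribute's probabilities. For a fair bit this is the partition problem, which for most laws has no exact solution.

They also note that leakage is superadditive over rounds, and that a persistent attribute can be leaked by encoding it in a single round. A sender may instead use all rounds to improve the partition. *How fast can the uncertainty about a persistent attribute vanish while the transcript law stays exactly the same?*

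Take a fair bit and independent binary messages. For the law $(2/3,1/3)$ used as an example in [1], the least error after $T$ rounds is $3^{-T}/2$ (Sect. 4.1). This exponential decay is exceptional. A decoder chooses, for each $j$, how many of the $\binom Tj$ transcripts with $j$ ones to decode as $1$, so it has about
$$\prod_j\binom Tj=e^{T^2/2+o(T^2)}$$
choices. If the resulting masses were evenly spread, one would lie within about $e^{-T^2/2}$ of $1/2$. However, all these masses are polynomials in a single parameter, and they could cluster. We prove that the count gives the right answer for almost every law.

**Contributions.**

- **Super-exponential recovery (Sect. 3.1).** Below the min-entropy, the least error decays at speed $T^m$, with an explicit constant that is the same for almost every message law (Theorem 3.1). The least equivocation obeys the same formula (Corollary 3.2).
- **Exact error at higher rates (Sect. 3.2).** Between min-entropy and entropy, the error for a uniform attribute eventually equals the excess mass of the transcripts that are too likely to fit in one decoder class (Theorem 3.3).
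- **What restores an exponential bound (Sect. 4).** With fresh task states, causal senders cannot beat exponential decay, whereas block senders can (Proposition 4.1).
- **Small values of polynomials (Sect. 5).** In every dimension, the pigeonhole bound is sharp to leading order when logarithmic height is proportional to degree (Theorem 5.1, Corollary 5.2).

Appendix A contains the complete proofs.

## 2. Model

### 2.1. Messages and the Persistent Attribute

Logarithms are natural. Fix $m\ge2$ and put $\ell=m-1$. The authorised message law $\beta$ lies in the open simplex $\Delta$ of laws on $\{1,\dots,m\}$. Integrals over $\Delta$ and the phrase "almost every" refer to Lebesgue measure on the first $\ell$ coordinates. We write $H$ for entropy, $H_\alpha$ for Rényi entropy, and $H_\infty(\beta)=-\ln\max_i\beta_i$.

The attribute $B$ has a prior $p_T$ on $M=M_T\ge2$ values. It has *rate* $\theta\ge0$ if
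$$\max_b|\ln p_T(b)+\theta T|=o(T).$$
A fixed attribute with any full-support prior has rate $0$. A uniform attribute on about $e^{\theta T}$ values has rate $\theta$. The priors are fixed first, and exceptional null sets may depend on them.

### 2.2. Law-Preserving Senders and Recovery

A sender $Q(z^T\mid b)$ is *law-preserving* if $\sum_bp_T(b)Q(\cdot\mid b)=\beta^{\otimes T}$. No test of the transcript distinguishes it from the authorised sender. It can be run round by round, because it knows $B$ from the start.

Let $\varepsilon_T$ be the least value of $\Pr[d(Z^T)\ne B]$ over law-preserving senders and public decoders $d$. Write $q^d$ for the law of $d(Z^T)$ under $\beta^{\otimes T}$. Maximal coupling gives
$$\varepsilon_T=\min_d\operatorname{TV}(p_T,q^d), \tag{1}$$
as shown in [2, Thm. III.1] and [1, Cor. 4.4]. We call the sets $d^{-1}(b)$ *cells*.

### 2.3. Types

The *type* $\tau$ of a transcript records how often each message occurs. There are $N_\tau=\binom T\tau$ transcripts of type $\tau$, each of mass $\beta^\tau=\prod_i\beta_i^{\tau_i}$. Define
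$$E_m(\theta):=\int_\Delta\bigl(H(q)-\theta\bigr)_+\,dq .$$
This function is continuous and strictly decreasing on $[0,\ln m]$, and it vanishes at $\ln m$. Since $\ln N_\tau=TH(\tau/T)+O(\ln T)$, a Riemann sum gives
$$\sum_\tau\bigl(\ln N_\tau-\theta T+o(T)\bigr)_+=(E_m(\theta)+o(1))\,T^m \tag{2}$$
whenever the $o(T)$ term is uniform in $\tau$.

## 3. Recovery Under a Fixed Transcript Law

### 3.1. Rates Below the Min-Entropy

**Theorem 3.1 (Super-exponential recovery).** *Let the attribute have rate $\theta$. For almost every $\beta$ with $H_\infty(\beta)>\theta$,*
$$\lim_{T\to\infty}\frac1{T^m}\ln\frac1{\varepsilon_T}=E_m(\theta).$$

For the lower bound on the error, some cell holds at most about $N_\tau/M$ transcripts of each type. Its mass is a polynomial in $\beta$ with these counts as coefficients, and Theorem 5.1 keeps that polynomial away from its target (Appendix A.5).

For the upper bound, we multiply polynomials with small values to obtain a correction at every scale. We then apply these corrections by exchanging transcripts between neighbouring cells (Appendices A.6 and A.7). This direction also needs Theorem 5.1, because an unexpectedly small value could leave a gap among the scales.

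**Corollary 3.2 (A fixed attribute).** *Fix a full-support prior on at least two values. For almost every $\beta$, both $\varepsilon_T$ and the least value of $H(B\mid Z^T)$ over law-preserving senders have the form*
$$\exp\left(-\frac{1+o(1)}{(m-1)!}\Bigl(\frac12+\dots+\frac1m\Bigr)T^m\right).$$

*Proof.* By symmetry and the beta integral,
$$E_m(0)=\frac m{(m-2)!}\int_0^1(-u\ln u)(1-u)^{m-2}\,du=\frac1{(m-1)!}\sum_{k=2}^m\frac1k.$$
Every law $q$ satisfies $H(q)\ge1-\max q$, so every law-preserving sender has $H(B\mid Z^T)\ge\varepsilon_T$. For an optimal sender, Fano's inequality gives $H(B\mid Z^T)=O(\varepsilon_T\ln(1/\varepsilon_T))$. ∎

The corollary describes how fast the upper end of the compatible leakage interval of [1] approaches $H(B)$. The exponent is asymptotic to $T^2/2$ for two messages and to $5T^3/12$ for three.

### 3.2. Rates Above the Min-Entropy

If $\theta>H_\infty(\beta)$, some transcripts have mass above $1/M$ and overflow any cell. For almost every law, this is eventually the only source of error.

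**Theorem 3.3 (Exact error).** *Let the attribute be uniform, with rate $\theta$. For almost every $\beta$ with $H_\infty(\beta)<\theta<H(\beta)$ and all sufficiently large $T$,*
$$\varepsilon_T=\sum_{z^T}\Bigl(\beta^{\otimes T}(z^T)-\frac1{M}\Bigr)_+ . \tag{3}$$
*Consequently, $T^{-1}\ln(1/\varepsilon_T)\to\sup_{s>0}s\,(H_{1+s}(\beta)-\theta)$.*

The overflow leaves exponentially little spare room in the other cells, and our corrections are much finer than that (Appendix A.7).

For a uniform attribute, Eq. (1) is also the least error of a deterministic randomness extractor designed for $\beta$. At any fixed rate, Theorems 3.1 and 3.3 determine its decay for almost every source whose entropy exceeds that rate.

## 4. When the Error Is Only Exponential

### 4.1. Rational Laws

The restriction to almost every law is necessary. Let $B$ be a fair bit and let all entries of $\beta$ be multiples of $1/v$, with $v$ odd. Cell masses are multiples of $v^{-T}$, so $\varepsilon_T\ge v^{-T}/2$.

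Equality holds for $\beta=(2/3,1/3)$. In units of $3^{-T}$, the transcript masses are the powers $1,2,\dots,2^T$, each occurring at least once. Hence every integer from $0$ to $3^T$ is a subset sum.

Our theorems thus concern the real-valued exact-law model. They do not describe a fixed finite-precision sampler as $T\to\infty$, and we do not claim that the optimal sender or decoder is efficient.

### 4.2. Unpredictable Task States

Now let each round have a route $R_t$, as in [1]. Routes are i.i.d. with a full-support law $\pi$ on a finite set, and are independent of a fair bit $B$. A sender is *task-preserving* if the pairs $(R_t,Z_t)$ are i.i.d. with law $\pi(r)\beta_r(z)$, where $\beta_r\in\Delta$. A *block* sender knows $R^T$ in advance. A *causal* sender draws $Z_t$ using only $(B,R^t,Z^{t-1})$. The decoder sees $(R^T,Z^T)$.

**Proposition 4.1 (Causal and block senders).** *Suppose there are at least two routes. For almost every family $(\beta_r)$, some task-preserving block sender has error $\exp(-\Omega(T^m))$. There is also a $c>0$ such that every task-preserving causal sender has error at least $c^T/2$.*

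A causal sender's current posterior must be split under whichever route comes next. Generically, no nontrivial posterior can be resolved completely under every route (Appendix A.8).

## 5. Small Values of Integer Polynomials

Polynomials in this section have $\ell=m-1$ variables. Degree means total degree, and $\|P\|$ is the sum of the absolute values of the coefficients.

**Theorem 5.1 (The pigeonhole bound is sharp).** *For each $m\ge2$ and $K\ge1$ there is a $C$ such that the following holds for all large $T$. Suppose that*

- *$F_1,\dots,F_n$ are integer polynomials of degree at most $T$ with $\|F_i\|\le e^{KT}$, and $1,F_1,\dots,F_n$ are linearly independent;*
- *$F_0\in[e^{-KT},1]$ is a real constant;*
- *$A_0,\dots,A_n\in[1,e^{KT}]$, and $V:=\sum_i\ln A_i$.*

*Then, for all $x\in[0,1)^\ell$ outside a set of measure at most $T^{-3}$, every nonzero integer vector with $|a_i|\le A_i$ satisfies*
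$$\Bigl|\sum_{i=0}^na_iF_i(x)\Bigr|\ge\exp\bigl(-V-CT^m/\ln T\bigr).$$

In the other direction, there are more than $e^V$ integer vectors with $0\le a_i\le A_i$, and their sums lie in an interval of length $e^{O(T)}$. Subtracting the two closest gives, at every $x\in[0,1)^\ell$, a nonzero vector with $|a_i|\le A_i$ and
$$\Bigl|\sum_ia_iF_i(x)\Bigr|\le e^{-V+O(T)}. \tag{4}$$
The same holds with the index $0$ omitted, provided $n\ge1$.

The proof uses the non-divergence argument of Kleinbock and Margulis [3] twice. Applied directly, that argument loses more than the main term, because a polynomial of degree $T$ may vanish to order $T$. We first apply it in very low degree, to place algebraic points of small height in most small cubes. Liouville's inequality then shows that the relevant polynomials cannot be too small on such a cube. There they can be replaced by Taylor polynomials of degree $O(T/\ln^2T)$, and a second application has negligible loss (Appendices A.2 to A.4).

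For a nonzero integer polynomial, let $t(P)$ be its degree plus the logarithm of its largest absolute coefficient.

**Corollary 5.2 (The constant in the transcendence type).** *For almost every $x\in\mathbb R^\ell$,*
$$\limsup_{t(P)\to\infty}\frac{\ln(1/|P(x)|)}{t(P)^{\ell+1}}=\frac{\ell^\ell}{\ell!\,(\ell+1)^{\ell+1}}.$$
*For one variable the constant is $1/4$.*

## 6. Related Work

**Passive audits and couplings.** The audit model, the distinction between block and causal senders, and the mass-balance condition come from [1]. The coupling view of perfectly secure steganography is due to Schroeder de Witt et al. [4]. Yu and Tan [2] prove that the best guessing error for couplings of product laws decays at least exponentially under an entropy gap. For the attributes considered here, we identify the true generic decay.

**Extraction from a known source.** Vembu and Verdú [5] determine the extractable rate. Hayashi [6, Thm. 4] obtains the exponent in Theorem 3.3 for every source, at rates above a critical value. Regula and Cheng [7] record the converse exponent at all rates above the min-entropy, its tightness at high rates, and its divergence below the min-entropy. Li, Yao and Hayashi [8] show by examples that the corresponding bounds for privacy amplification need not be tight at low rates. For almost every source, we obtain the exact error above the min-entropy, and both the speed and the constant below it.

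**Coins and number partitioning.** Feldman et al. [9] study exact simulation of dice by specially chosen coins. Karmarkar et al. [10] show that counting partitions predicts the best discrepancy for independent random weights. Our heuristic is the same, but all our weights are determined by $m-1$ parameters.

**Transcendence type.** The bound $|P(x)|\ge\exp(-c(x)\,t(P)^{\ell+1})$ for almost all $x$ is due to Nesterenko [11] for $\ell=1$, to Amoroso [12] in $\mathbb C^\ell$, and to Mikhailov [13] in $\mathbb R^\ell$. For a fair bit, it already implies $\varepsilon_T\ge\exp(-O(T^m))$ almost everywhere. We know of no earlier determination of the constant.

**Methods.** Lemma A.1 is a dyadic form of the argument in [3], reproved because our dimension grows. Beresnevich, Bernik and Götze [14] combine non-divergence with successive minima to construct nearby algebraic numbers. Roy and Waldschmidt [15] use algebraic approximation to prove algebraic independence. Our additional step is to use such points to lower the effective degree in a second non-divergence argument.

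## 7. Conclusion

Preserving a generic transcript law leaves a persistent attribute with uncertainty $\exp(-(E_m(0)+o(1))T^m)$ at worst. To leading order, only the number of available messages matters. Rational laws and unpredictable tasks can each force the error to remain exponential. The exact exponent for causal task-preserving senders remains open, as does the accuracy attainable by efficient senders.

## References

[1] D. Pandey, S. Duttagupta, X. Zou and A. S. Bhati, "Don't judge an agent by its messages: Private-state leakage under passive monitoring of agent communication," arXiv:2610.25032, 2026.

[2] L. Yu and V. Y. F. Tan, "Asymptotic coupling and its applications in information theory," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[3] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

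[4] C. Schroeder de Witt, S. Sokota, J. Z. Kolter, J. Foerster and M. Strohmeier, "Perfectly secure steganography using minimum entropy coupling," *ICLR*, 2023.

[5] S. Vembu and S. Verdú, "Generating random bits from an arbitrary source: Fundamental limits," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[6] M. Hayashi, "Tight exponential analysis of universally composable privacy amplification and its applications," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] B. Regula and H.-C. Cheng, "Sharp one-shot bounds and optimal exponents of universal randomness extraction," arXiv:2611.33270, 2026.

[8] K. Li, Y. Yao and M. Hayashi, "Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] D. Feldman, R. Impagliazzo, M. Naor, N. Nisan, S. Rudich and A. Shamir, "On dice and coins: Models of computation for random generation," *Inform. and Comput.*, vol. 104, 1993.

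[10] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *J. Appl. Probab.*, vol. 23, 1986.

[11] Yu. V. Nesterenko, "An order function for almost all numbers," *Mat. Zametki*, vol. 15, 1974.

[12] F. Amoroso, "Polynomials with high multiplicity," *Acta Arith.*, vol. 56, 1990.

[13] S. V. Mikhailov, "Transcendence type for almost all points in real $m$-dimensional space," *Sb. Math.*, vol. 198, 2007.

[14] V. Beresnevich, V. Bernik and F. Götze, "The distribution of close conjugate algebraic numbers," *Compos. Math.*, vol. 146, 2010.

[15] D. Roy and M. Waldschmidt, "Simultaneous approximation and algebraic independence," *Ramanujan J.*, vol. 1, 1997.

[16] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

[17] T. Krick, L. M. Pardo and M. Sombra, "Sharp estimates for the arithmetic Nullstellensatz," *Duke Math. J.*, vol. 109, 2001.

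[18] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000.

## Appendix A. Proofs

Throughout, $T$ is large. In A.1 to A.4, implied constants depend only on $m$ and $K$. Afterwards they may also depend on $\beta$ and the fixed rates.

### A.1. Standard tools

Dyadic cubes are half-open, $J_0=[0,1)^\ell$, and $|J|$ denotes volume.

**(F1) Remez inequality [16].** Let $P\ne0$ be a real polynomial of degree at most $k$, where $k\ge1$. For a cube $J$ and $u>0$,
$$|\{x\in J:|P(x)|\le u\sup\nolimits_J|P|\}|\le4\ell\,u^{1/k}|J|.$$

**(F2) Coefficients.** Such a polynomial satisfies $\|P\|\le e^{O(k)}\sup_{J_0}|P|$, by Lagrange interpolation on $\{0,1/k,\dots,1\}^\ell$. By rescaling, if $J$ has side $r$, then $|\nabla P|\le e^{O(k)}r^{-1}\sup_J|P|$ within distance $r$ of $J$.

**(F3) Minkowski's second theorem.** The product of the successive minima of a Euclidean lattice of rank $n$ is at most $n^{n/2}$ times its covolume.

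**(F4) Arithmetic Bézout and Liouville inequalities.** Let $\alpha\in\mathbb C^\ell$ be an isolated common zero of $\ell$ integer polynomials of degree at most $D$ and norm at most $e^h$. Then $\delta:=[\mathbb Q(\alpha):\mathbb Q]\le D^\ell$. The absolute logarithmic Weil height $\mathrm h(\alpha)$ of $(1:\alpha)$ satisfies
$$\delta\,\mathrm h(\alpha)=O\bigl(D^{\ell-1}(h+D)\bigr)$$
by [17, Cor. 2.11]. Every integer polynomial with $P(\alpha)\ne0$ satisfies
$$\ln|P(\alpha)|\ge-\delta\bigl(\ln\|P\|+\mathrm h(\alpha)\deg P\bigr)$$
by the product formula [18, Ch. 3].

We apply these facts to the following Euclidean norms. Let $a\mapsto P_a$ be a linear map from $\mathbb R^N$ to real polynomials. Given $Y_i\ge1$ and $W>0$, set
$$|a|_0^2=\sum_ia_i^2/Y_i^2,\qquad |a|_x^2=|a|_0^2+W^2P_a(x)^2 .$$
A sublattice $\Lambda\subseteq\mathbb Z^N$ is *primitive* if it contains every integer point of its real span. Let $g_\Lambda$ and $\psi_\Lambda(x)$ be its covolumes for $|\cdot|_0$ and $|\cdot|_x$. If $(u_i)$ is a $|\cdot|_0$-orthonormal basis of its span, the determinant formula for a rank-one update gives
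$$\psi_\Lambda(x)^2=g_\Lambda^2\Bigl(1+W^2\sum_iP_{u_i}(x)^2\Bigr). \tag{5}$$
The Cauchy–Binet formula gives $g_\Lambda\ge\prod_iY_i^{-1}$. Taking $u_1=a/|a|_0$, we obtain
$$\psi_\Lambda(x)\ge\frac{W\,|P_a(x)|}{|a|_0\prod_iY_i}\qquad(0\ne a\in\Lambda). \tag{6}$$

### A.2. Non-divergence

**Lemma A.1.** *Let $I$ be a dyadic cube and $0<\rho\le1$. Suppose that every nonzero primitive $\Lambda$ satisfies*

*(i) $\sup_I\psi_\Lambda\ge1$;*

*(ii) $|\{x\in J:\psi_\Lambda(x)<\rho\}|\le\kappa|J|$ for every dyadic $J\subseteq I$ with $\sup_J\psi_\Lambda\ge1$.*

*Then, for $x\in I$ outside a set of measure at most $2^\ell N\kappa|I|$, every nonzero $a\in\mathbb Z^N$ has $|a|_x\ge\rho$.*

*Proof.* Enumerate the nonzero primitive sublattices. For $x\in I$, we select $\Lambda_1,\Lambda_2,\dots$ in steps. A sublattice is *eligible* if it has not been selected and is comparable under inclusion with all those that have. At step $j$, let $J_j$ be the largest dyadic cube with $x\in J_j\subseteq I$ on which some eligible $\Lambda$ has $\sup\psi_\Lambda<1$. Let $\Lambda_j$ be the first such sublattice. Stop if there is no such cube. The selected sublattices have distinct ranks, so there are at most $N$ steps.

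The eligible set shrinks, so $J_{j+1}\subseteq J_j$. By induction, all points of $J_j$ make the same first $j$ choices. Hence the distinct cubes that arise at step $j$ are disjoint.

By (i), $J_j\ne I$. By maximality, $\sup\psi_{\Lambda_j}\ge1$ on the parent of $J_j$. Applying (ii) to the parent shows that $\psi_{\Lambda_j}<\rho$ on a subset of $J_j$ of measure at most $2^\ell\kappa|J_j|$. Discard these subsets, whose total measure is at most $2^\ell N\kappa|I|$.

At a remaining point $x$, every selected sublattice has $\rho\le\psi(x)<1$. Every sublattice that is still eligible has $\psi(x)\ge1$, by continuity.

Given $a\ne0$, let $\Lambda$ be the largest selected sublattice that does not contain $a$. If there is none, take $\Lambda=0$ and $\psi_\Lambda=1$. Let $\Lambda'$ be the primitive sublattice spanned by $\Lambda$ and $a$. It lies in every selected sublattice containing $a$ and contains all the others, so it is selected or eligible. Therefore
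$$\rho\le\psi_{\Lambda'}(x)\le\psi_\Lambda(x)\,|a|_x\le|a|_x.\qquad∎$$

### A.3. Lower bounds on small cubes

Let $r$ be the largest integer power of $2$ not exceeding $\exp(-T^\ell\ln^2T)$, and put $L=\ln(1/r)$.

**Lemma A.2.** *There is a family of dyadic cubes of side $r$, called good, that covers $J_0$ up to measure $T^{-4}$ and has the following property. For every good $I$, every nonconstant integer polynomial $P$ of degree at most $T$, and every real $c$,*
$$\ln\sup_I|P-c|\ge-O\bigl(T^m/\ln T+(\ln T)^{3\ell}\ln\|P\|\bigr).$$

*Proof.* Put $D=\lceil\ln^3T\rceil$, $N=\binom{D+\ell}\ell$ and $Y=r^{-4/N}$. Write $u\lesssim v$ if $u\le v\exp((\ln T)^{O(1)})$.

*Step 1: small polynomials of low degree.* Let $P_a$ be the polynomial of degree at most $D$ with coefficient vector $a$. Take all $Y_i=Y$ and $W=C_0^DY^{N-1}$. For a large constant $C_0$, Eq. (6) and (F2) give condition (i) of Lemma A.1 on $J_0$. By Eq. (5), $\psi_\Lambda^2$ has degree at most $2D$. Thus (F1) gives (ii) with $\rho=T^{-5D}$ and $\kappa=4\ell T^{-5}$.

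The exceptional set has measure at most $T^{-4}/2$. At any other $x$, the first minimum is at least $\rho$, and Eq. (5) gives $\psi_{\mathbb Z^N}(x)\lesssim1$. By (F3), the last minimum is $\lesssim1$. Hence there are linearly independent integer polynomials $G_1,\dots,G_N$ of degree at most $D$ with
$$\|G_i\|\lesssim Y,\qquad|G_i(x)|\lesssim Y^{1-N}.$$

*Step 2: a nearby algebraic point.* Consider the matrix whose rows are the Taylor coefficients at $x$ of the $G_i/Y$. Translation acts with determinant one on polynomials of degree at most $D$, so this matrix has absolute determinant at least $Y^{-N}$. All its entries are $\lesssim1$ in absolute value, and those in the constant column are $\lesssim Y^{-N}$.

Expand the determinant along the $\ell$ columns of first derivatives. Every complementary minor contains the constant column and so is $\lesssim Y^{-N}$. Some $\ell\times\ell$ Jacobian minor therefore has absolute value $\gtrsim1$.

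Let $\Phi:\mathbb R^\ell\to\mathbb R^\ell$ consist of the corresponding $G_i/Y$. Then $|\Phi(x)|\lesssim r^4$, and $\Phi'(x)^{-1}$ has norm $\lesssim1$. The second derivatives of $\Phi$ are $\lesssim1$ within distance $1$ of $x$. It follows that
$$y\mapsto y-\Phi'(x)^{-1}\Phi(y)$$
maps the closed ball of radius $r^2$ about $x$ into itself, with derivative of norm at most $1/2$. Its fixed point $\alpha$ is a zero of $\Phi$ at which $\Phi'$ is invertible, so it is an isolated complex zero.

Since $N\ge D^\ell/\ell!$, (F4) gives $\delta\,\mathrm h(\alpha)=O(L/D)$. Also $TL/D=O(T^m/\ln T)$. Thus every integer polynomial of degree at most $T$ with $P(\alpha)\neq0$ satisfies
$$\ln|P(\alpha)|\ge-D^\ell\ln\|P\|-O(T^m/\ln T). \tag{7}$$

*Step 3: avoiding the zeros of $P$.* Call a cube good if exceptional points fill less than half of it. The other cubes have total measure at most $T^{-4}$.

Let $I$ be good, let $P\ne0$ be an integer polynomial of degree at most $T$, and put $S=\sup_I|P|$. By (F1), some non-exceptional $x\in I$ has $|P(x)|>(8\ell)^{-T}S$. For the associated $\alpha$, (F2) gives
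$$|P(\alpha)-P(x)|\le e^{O(T)}rS<|P(x)|.$$
Hence $0<|P(\alpha)|\le2S$, and Eq. (7) bounds $S$ from below.

Finally, let $P$ be nonconstant, and apply this bound to a nonzero partial derivative $\partial_iP$. Its norm is at most $T\|P\|$. By (F2), $\sup_I|P-c|\ge e^{-O(T)}r\sup_I|\partial_iP|$. Since $L=O(T^m/\ln T)$, the lemma follows. ∎

### A.4. Small values

*Proof of Theorem 5.1.* Put $P_a=\sum_{i=0}^na_iF_i$ and $N=n+1$. Linear independence gives $N\le\binom{T+\ell}\ell\le(1+o(1))T^\ell$. Choose
$$k=\lceil(2K+1)T^m/L\rceil,\qquad\rho=T^{-(\ell+2)k},\qquad Y_i=2\sqrt N A_i/\rho.$$
Then $k=O(T/\ln^2T)$ and $\ln Y_i=\ln A_i+O(T/\ln T)$.

A nonzero integer vector with $|a|_0\le\sqrt N$ has entries of size at most $e^{O(T)}$. Hence there is a $\sigma=\exp(-O(T^m/\ln T))$ such that $\sup_I|P_a|\ge\sigma$ for all such vectors and all good cubes $I$. This follows from Lemma A.2 if $(a_1,\dots,a_n)\ne0$, and from $F_0\ge e^{-KT}$ otherwise. Set $W=\sqrt N\sigma^{-1}\prod_iY_i$, so that
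$$\ln W=V+O(T^m/\ln T)\le(K+o(1))T^m.$$

We check the hypotheses of Lemma A.1 on a good cube $I$. If $g_\Lambda\ge1$, then $\psi_\Lambda\ge1$ everywhere and both conditions hold. Suppose that $g_\Lambda<1$. By (F3), $\Lambda$ contains a nonzero $a$ with $|a|_0\le\sqrt N$, and Eq. (6) gives (i).

For (ii), Eq. (5) shows that $\psi_\Lambda^2$ has degree at most $2T$ and
$$\|\psi_\Lambda^2\|\le1+W^2e^{O(T)}\le\exp\bigl((2K+o(1))T^m\bigr).$$
Let $J\subseteq I$ be dyadic with $\sup_J\psi_\Lambda\ge1$. Let $\Psi$ be the Taylor polynomial of $\psi_\Lambda^2$ of order $k$ at a point of $J$. The absolute values of all Taylor coefficients at that point sum to at most $4^T\|\psi_\Lambda^2\|$. Therefore, on $J$,
$$|\psi_\Lambda^2-\Psi|\le4^T\|\psi_\Lambda^2\|\,r^k\le e^{-(1-o(1))T^m}\le\rho^2.$$
Thus $\sup_J|\Psi|\ge1/2$, and $\psi_\Lambda<\rho$ implies $|\Psi|\le2\rho^2$. Applying (F1) to $\Psi$ gives (ii) with
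$$\kappa=4\ell(4\rho^2)^{1/k}\le16\ell\,T^{-2\ell-4}.$$

The cubes that are not good and the exceptional sets of Lemma A.1 have total measure at most $T^{-4}+2^\ell N\kappa\le T^{-3}$. Elsewhere, a nonzero integer vector with $|a_i|\le A_i$ has $|a|_x\ge\rho$ and $|a|_0\le\rho/2$. Hence $|P_a(x)|\ge\rho/(2W)$, which is the required bound. ∎

*Proof of Corollary 5.2.* Fix $v\in\mathbb Z^\ell$. For each $0\le j\le T$, apply Theorem 5.1 to the nonconstant monomials of degree at most $j$ in $x+v$, with $F_0=1$ and all $A_i=e^{T-j}$. The largest resulting $V$ is
$$\max_j\,(T-j)\binom{j+\ell}\ell=\Bigl(\max_{0\le u\le1}\frac{(1-u)u^\ell}{\ell!}+o(1)\Bigr)T^{\ell+1},$$
and the maximum on the right is the stated constant. The exceptional measures $(T+1)T^{-3}$ are summable. Taking $T=\lceil t(P)\rceil$ and $j=\deg P$, Borel–Cantelli bounds the limit superior from above almost everywhere on $v+J_0$.

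Eq. (4) gives the reverse bound. The polynomials it supplies have $t(P)\le T$. They also have $t(P)\to\infty$, because their values tend to zero and, at almost every point, are nonzero. ∎

### A.5. The lower bound on the error

View $\beta^\tau$ as a polynomial in $(\beta_1,\dots,\beta_\ell)$. Its degree is at most $T$ and its norm is at most $m^T$. These polynomials are linearly independent, since a homogeneous polynomial that vanishes on $\Delta$ is zero. Let $\tau_0=(T,0,\dots,0)$. Because $1=\sum_\tau N_\tau\beta^\tau$, the family remains independent when $\beta^{\tau_0}$ is replaced by $1$.

Let $n_T$ be the number of types. For each $b$, apply Theorem 5.1 to $(\beta^\tau)_{\tau\ne\tau_0}$ with
$$F_0=p_T(b),\qquad A_0=1,\qquad A_\tau=\max\{1,\,8n_TN_\tau/M\}.$$
Since $\ln M=\theta T+o(T)$, Eq. (2) gives $V=(E_m(\theta)+o(1))T^m$. By Markov's inequality, the laws that are exceptional for more than $M/8$ values of $b$ have measure at most $8T^{-3}$. Almost every $\beta$ avoids this set for all large $T$.

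Fix such a $\beta$ and any decoder $d$. Let $a^b_\tau$ count the transcripts of type $\tau$ in cell $b$. For each $\tau$, at most $M/(8n_T)$ cells have $a_\tau^b>A_\tau$. Exactly one cell contains the transcript of type $\tau_0$.

As $M/8+M/8+1<M$, some $b$ is non-exceptional, has $a^b_{\tau_0}=0$, and has $a^b_\tau\le A_\tau$ for all other types. Taking $a_0=-1$ gives
$$\operatorname{TV}(p_T,q^d)\ge\Bigl|\sum_\tau a^b_\tau\beta^\tau-p_T(b)\Bigr|\ge\exp\bigl(-(E_m(\theta)+o(1))T^m\bigr).$$
The bound is uniform in $d$. By Eq. (1), it proves the lower bound on $\varepsilon_T$ in Theorem 3.1. ∎

### A.6. Corrections at every scale

Let $\mathcal C_t(u)$ be the set of integer forms $\sum_{|\tau|=t}a_\tau X^\tau$ in $m$ variables with $|a_\tau|\le e^{-u}\binom t\tau$. These forms are dominated coefficientwise by $e^{-u}(X_1+\dots+X_m)^t$, so
$$\mathcal C_t(u)\cdot\mathcal C_{t'}(u')\subseteq\mathcal C_{t+t'}(u+u').$$
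Multiplication by $X_1+\dots+X_m$ raises the degree and changes neither $u$ nor the value at $\beta$. We call this *padding*.

**Lemma A.3.** *Almost every $\beta$ has the following property. If $0<\theta_1<\theta_2<H(\beta)$ and $T$ is large, then every real $y$ with $|y|\le e^{-\theta_2T}$ lies within $\exp(-E_m(\theta_2)T^m)$ of $P(\beta)$ for some $P\in\mathcal C_T(\theta_1T)$.*

*Proof.* For rational $\phi\in(0,\ln m)$, consider the types of length $t$ with $A_\tau:=\binom t\tau e^{-\phi t}\ge1$. They exclude $(t,0,\dots,0)$. Apply Eq. (4) to these types, and apply Theorem 5.1 with $F_0=A_0=1$ and $a_0=0$. By Eq. (2) and Borel–Cantelli, for almost every $\beta$ and every such $\phi$ there are forms $P_t\in\mathcal C_t(\phi t)$, defined for all $t\ge t_0$, with $P_t(\beta)\ne0$ and
$$\ln(1/|P_t(\beta)|)=(E_m(\phi)+o(1))\,t^m. \tag{8}$$

Fix such a $\beta$ and a rational $\phi\in(\theta_1,\theta_2)$. Choose $\eta>0$ with
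$$(1-\eta)\phi>\theta_1,\qquad(1-\eta)^mE_m(\phi)>E_m(\theta_2),$$
and put $T'=\lfloor(1-\eta)T\rfloor$.

*Step 1: fine factors.* There is a $c>0$ such that, for every $u\ge0$, some $P\in\mathcal C_j(0)$ with $j\le cu^{1/m}$ satisfies
$$u-c\le\ln(1/|P(\beta)|)\le u.$$
To see this, start with $P=1$. While the remainder $u'=u-\ln(1/|P(\beta)|)$ exceeds a large constant, multiply by $P_t$ with $t=\lfloor(3u'/(4E_m(\phi)))^{1/m}\rfloor$. By Eq. (8), the new remainder lies in $[0,u'/2]$. The degrees used are therefore bounded by a geometric series with sum $O(u^{1/m})$.

*Step 2: coarse factors.* For $0\le j\le T'$, choose a type $\omega$ of length $w=\lfloor j\phi/H(\beta)\rfloor\le j$ with $|\omega_i-w\beta_i|\le1$ for all $i$. Then
$$\ln\binom w\omega=\phi j+O(\ln T),\qquad\ln(1/\beta^\omega)=\phi j+O(1).$$
Padding $X^\omega$ to degree $j$ gives a form $U_j\in\mathcal C_j(\phi j-O(\ln T))$.

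Put $P_0=1$. For $t=0$ and $t_0\le t\le T'$, the product $P_tU_{T'-t}$ belongs to $\mathcal C_{T'}(\phi T'-O(\ln T))$. Write its absolute value at $\beta$ as $e^{-s_t}$. Then $s_0\le\theta_2T$, and
$$s_t=E_m(\phi)t^m+o(T^m)$$
uniformly in $t$. In particular, consecutive values differ by $o(T^m)$.

Given $s\in[s_0,s_{T'})$, take the last $t$ with $s_t\le s$. Then $s-s_t=o(T^m)$, so the fine factor for $u=s-s_t$ has degree $o(T)$. Multiplying by it and padding gives
$$P\in\mathcal C_T(\phi T'-O(\ln T)),\qquad e^{-s}\le|P(\beta)|\le e^{c-s}. \tag{9}$$

*Step 3: greedy expansion.* Suppose that $\exp(-E_m(\theta_2)T^m)<|y|\le e^{-\theta_2T}$. Then $s=c+\ln(1/|y|)$ lies in $[s_0,s_{T'})$, and Eq. (9) gives $e^{-c}|y|\le|P(\beta)|\le|y|$. Subtracting $\pm P(\beta)$ multiplies $|y|$ by at most $1-e^{-c}$.

The required accuracy is reached after $O(T^m)$ steps. Adding this many forms changes the parameter of $\mathcal C_T$ by $O(\ln T)$. The sum therefore lies in $\mathcal C_T(\phi T'-O(\ln T))\subseteq\mathcal C_T(\theta_1T)$. ∎

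### A.7. Construction of the decoder

Let $\beta,\theta_1,\theta_2$ and $T$ be as in Lemma A.3. Call a transcript *heavy* if its mass exceeds $e^{-\theta_2T}$.

**Lemma A.4.** *Let $\mathcal Y$ be a set of transcripts that contains all those of mass at most $e^{-\theta_1T}$. Let $c_1,\dots,c_{M'}$ sum to the mass of $\mathcal Y$. Suppose that the heavy members of $\mathcal Y$ can be placed in $M'$ cells so that each cell $b$ receives mass at most $c_b-2e^{-\theta_1T}$. Then $\mathcal Y$ has a partition in which each cell $b$ has mass within $2\exp(-E_m(\theta_2)T^m)$ of $c_b$.*

*Proof.* The hypothesis implies $2M'e^{-\theta_1T}\le1$. Put $k_\tau=\lfloor N_\tau e^{-\theta_1T}\rfloor$. If $k_\tau\ge1$, then $\beta^\tau\le1/N_\tau\le e^{-\theta_1T}$, so the whole type lies in $\mathcal Y$. We can therefore give each cell a reserve of $2k_\tau$ transcripts of each type. Each reserve has mass at most $2e^{-\theta_1T}$.

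Place the unreserved heavy transcripts as in the hypothesis. No cell now exceeds its target. Lay out the remaining transcripts as consecutive half-open intervals whose lengths are their masses. Cut the same segment into half-open intervals whose lengths are the unfilled targets, and assign each transcript according to its left endpoint.

Let $y_b$ be the total target of the first $b$ cells minus their total mass. Then $|y_b|\le e^{-\theta_2T}$ and $y_0=y_{M'}=0$. Approximate $y_b$ by a form $P^{(b)}\in\mathcal C_T(\theta_1T)$ using Lemma A.3, taking $P^{(0)}=P^{(M')}=0$.

Add the coefficient of $X^\tau$ in $P^{(b)}-P^{(b-1)}$ to the number of type-$\tau$ transcripts in cell $b$. This coefficient is at least $-2k_\tau$, so all counts remain nonnegative. The changes telescope over $b$, so the new counts describe a partition of $\mathcal Y$. The target of cell $b$ minus its new mass is
$$\bigl(y_b-P^{(b)}(\beta)\bigr)-\bigl(y_{b-1}-P^{(b-1)}(\beta)\bigr),$$
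which satisfies the stated bound. ∎

*Proof of Theorem 3.1.* Choose $\theta<\theta_1<\theta_2<H_\infty(\beta)$. There are no heavy transcripts, and $p_T(b)\ge2e^{-\theta_1T}$ for every $b$. Apply Lemma A.4 to all transcripts with $c_b=p_T(b)$. By Eq. (1),
$$\varepsilon_T\le M\exp(-E_m(\theta_2)T^m).$$
Since $\ln M=O(T)$, letting $\theta_2\downarrow\theta$ matches the bound of Appendix A.5. ∎

*Proof of Theorem 3.3.* Let $\delta_T$ be the right side of Eq. (3). The function $u\mapsto(u-1/M)_+$ is superadditive on $[0,\infty)$. Hence every decoder satisfies
$$\operatorname{TV}(p_T,q^d)=\sum_b(q^d(b)-1/M)_+\ge\delta_T.$$

We next show that no transcript has mass very close to $1/M$. Put $\gamma=T^{-2m-2}$. Given a type $\tau$, choose $i$ with $\tau_i\ge1$ and any $j\ne i$. Along lines in direction $e_i-e_j$, the function $\ln(M\beta^\tau)$ has second derivative at most $-1$. It therefore lies in $[-\gamma,\gamma]$ on a set of measure $O(\sqrt\gamma)$. The union over types has measure $O(T^{-2})$. So, for almost every $\beta$ and large $T$, each transcript has mass either above $1/M$ or at most $e^{-\gamma}/M$.

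Choose $\theta<\theta_1<\theta_2<H(\beta)$. By the Chernoff bound, the total mass $w$ of heavy transcripts is exponentially small. Give each of the $M_0$ transcripts of mass above $1/M$ its own cell. We have $M_0\le wM$ and $\delta_T\le w$. Let $\mathcal Y$ consist of the other transcripts, and give each of the remaining $M'=M-M_0$ cells the target
$$c=\frac1M-\frac{\delta_T}{M'}.$$
These targets sum to the mass of $\mathcal Y$. Both $w$ and $Me^{-\theta_1T}$ are exponentially small, so $c-2e^{-\theta_1T}\ge e^{-\gamma}/M$.

Place the heavy members of $\mathcal Y$ one by one, opening a new cell whenever the current load would exceed $e^{-\gamma}/M$. Any two consecutive cells used hold more than $e^{-\gamma}/M$ together. Hence at most $2e^\gamma wM+1\le M'$ cells are used, and Lemma A.4 applies.

Because $\theta>H_\infty(\beta)$, we have $\delta_T\ge e^{-TH_\infty(\beta)}-1/M\ge e^{-O(T)}$. The spare room $\delta_T/M'$ thus exceeds $2\exp(-E_m(\theta_2)T^m)$. All $M'$ cells have mass at most $1/M$, so the error is exactly $\delta_T$.

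Finally,
$$\tfrac12\Pr[\beta^{\otimes T}(Z^T)>2/M]\le\delta_T\le\Pr[\beta^{\otimes T}(Z^T)>1/M].$$
Cramér's theorem for the i.i.d. variables $\ln\beta_{Z_t}$ gives the stated exponent, which is continuous in $\theta$ on $(H_\infty(\beta),H(\beta))$. ∎

### A.8. Causal and block senders

*Proof of Proposition 4.1.* A block sender picks a most frequent route, which occurs in at least a fixed fraction of the rounds. On those rounds it uses the sender of Theorem 3.1. Elsewhere it draws independently from $\beta_{R_t}$. This preserves the conditional law of $Z^T$ given $R^T$ and has error $\exp(-\Omega(T^m))$.

For causal senders, let $\Sigma_r$ be the finite set of subset sums of $\beta_r$. Almost every family satisfies $\bigcap_r\Sigma_r=\{0,1\}$. Write $e(u)=\min\{u,1-u\}$ and
$$f(u)=\sum_r\pi(r)\operatorname{dist}(u,\Sigma_r).$$
The function $f$ is continuous, is positive on $(0,1)$, and equals $e$ near both endpoints. Hence $f\ge c\,e$ on $[0,1]$ for some $c>0$.

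Put $u_t=\Pr[B=1\mid R^t,Z^t]$, and fix a history of positive probability. By causality, $R_{t+1}$ is independent of $(B,R^t,Z^t)$. Together with task preservation, this gives, for every $r$,
$$u_t=\sum_z\beta_r(z)\,u_{t+1}(r,z),$$
where $u_{t+1}(r,z)$ is the posterior after the next pair $(r,z)$. Rounding each of these posteriors to the nearer of $0$ and $1$ shows that
$$\operatorname{dist}(u_t,\Sigma_r)\le\sum_z\beta_r(z)\,e(u_{t+1}(r,z)).$$
Averaging over routes and histories gives $\mathbb E\,e(u_{t+1})\ge c\,\mathbb E\,e(u_t)$. Since $u_0=1/2$, the optimal decoding error $\mathbb E\,e(u_T)$ is at least $c^T/2$. ∎
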